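# THE UPDATING TIME OF THE RECURSIVE KERNEL DENSITY ESTIMATOR WITH CENSORED DATA: A SHARP THRESHOLD AT ACCURACY $n^{-3/2}$

Claude

*Autonomous unpublished manuscript*

With complete data, a recursive kernel density estimator is updated at a fixed point in constant time. With right censored data, each new observation changes the Kaplan–Meier weights of earlier ones. We determine how accurately this estimator, and the Kaplan–Meier estimator itself, can still be followed in constant time. The data are i.i.d. with bounded densities, the bandwidths decrease as $i^{-\gamma}$ with $0<\gamma\le1/2$, the kernels stay below the upper end of the support, and memory words have logarithmic length.

For every $a<3/2$, a randomized algorithm with constant average time per observation reproduces either estimator within $n^{-a}$, almost completely. Suppose also that the lifetime and censoring densities are bounded below on a common interval before the point, and that the lifetime density is continuous and positive at the point. Then, for every $a>3/2$, any algorithm with this accuracy needs average time at least of order $\ln n/\ln\ln n$. This bound rests on no unproved hypothesis. Time $O(\ln n)$ suffices for every $a$.

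*Keywords:* recursive kernel estimator, Kaplan–Meier estimator, right censored data, almost complete convergence, computational time, cell probe lower bound

*Classification:* 62G07, 62N02, 68Q17, 68P05

## 1. INTRODUCTION

Recursive kernel estimators, introduced in [21] and generalized in [1], are used because they absorb a new observation at a cost that does not grow with the sample size. Recently, [13] extended them to right censored data by means of Kaplan–Meier weights [11], studied their almost complete convergence, and reported gains in computing time.

Censoring, however, changes the computational problem. The weights depend on the ranks of all observations, and one arrival can change a positive fraction of these ranks. The updating formula of [13] leaves this change out, so it does not reproduce the estimator whose convergence is studied there. We ask whether any algorithm does so in constant time.

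Earlier statistical work takes other routes. The papers [2, 14] construct different estimators that are recursive by design, [7] updates the Kaplan–Meier curve to first order through its influence function, and [19] bounds the memory of one-pass regression. In computer science, exact ranks can be maintained in time of order $\ln n/\ln\ln n$ [6], and this is optimal [8]; see also [4, 16]. Exchanging two neighbouring observations moves the Kaplan–Meier estimator by $O(n^{-2})$, so exact ranks correspond to accuracy $n^{-2}$. We know of no earlier lower bound on the updating time of either estimator.

We show that the limit of constant-time updating is $n^{-3/2}$. Under the conditions of Section 2, every accuracy $n^{-a}$ with $a<3/2$ is attainable in constant average time. Under the two further conditions of Section 4, no accuracy $n^{-a}$ with $a>3/2$ is attainable in this way, and the cost becomes logarithmic up to a factor $\ln\ln n$. Accuracy is understood in the almost complete sense.

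The lower bound is the main result. Near the threshold, each output may be wrong by almost $\sqrt n$ ranks, so it does not reveal the rank of the new observation. We use hierarchies of time blocks [8, 16], cell sampling [12, 15], and separation of read cells from written cells [16, 17, 20]. The square-root tolerance recalls the gap Hamming problem [3]. The new steps are a coupling of several possible futures of the sample, and a duality between predicting weighted ranks and predicting the order of arrival.

Section 2 defines the estimators and the cost of an algorithm. Section 3 gives the algorithms and Section 4 the lower bound. Section 5 concludes, and the Appendix contains the proofs.

## 2. ESTIMATION

Let $T$ be a nonnegative lifetime and $C$ a nonnegative censoring time, with survival functions $S$ and $G$, and put $H=SG$. We observe i.i.d. copies $(Y_i,\delta_i)$ of $(T\wedge C,1_{\{T\le C\}})$. With $R_n(y)=\#\{i\le n:Y_i\ge y\}$, the Kaplan–Meier estimators are

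$$S_n(y)=\prod_{i\le n,\,Y_i\le y}\Big(1-\frac{\delta_i}{R_n(Y_i)}\Big),\qquad G_n(y)=\prod_{i\le n,\,Y_i\le y}\Big(1-\frac{1-\delta_i}{R_n(Y_i)}\Big).$$

Fix $t>0$ and $\ell\in[0,1]$. The estimator of [13] is

$$\widehat f_n^\ell(t)=\frac1{b_n}\sum_{i=1}^n\frac{v_i}{G_n(Y_i)},\qquad v_i=\delta_ih_i^{-\ell}K\Big(\frac{t-Y_i}{h_i}\Big),\qquad b_n=\sum_{i=1}^nh_i^{1-\ell},\tag{1}$$

where $0/0=0$. It satisfies

$$b_{n+1}\widehat f_{n+1}^\ell(t)=b_n\widehat f_n^\ell(t)+\frac{v_{n+1}}{G_{n+1}(Y_{n+1})}+\sum_{i=1}^n\Big(\frac{v_i}{G_{n+1}(Y_i)}-\frac{v_i}{G_n(Y_i)}\Big).$$

The last sum is the one omitted in [13]. It vanishes for complete data.

The following conditions hold throughout.

- (C.1) $T$ and $C$ are independent and have bounded densities $f$ and $g$.
- (K.1) $K$ is a bounded probability density that vanishes outside $[-1,1]$.
- (H.1) $h_i=h_1i^{-\gamma}$ with $0<\gamma\le1/2$, and $H(\theta)>0$ for $\theta=t+h_1$.

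Let $\Theta_n$ denote either $S_n(t)$ or $\widehat f_n^\ell(t)$, and fix a horizon $N$. The memory has $2^w$ cells of $w=\lceil c_0\log_2N\rceil$ bits, where $c_0\ge1$ is a constant. At step $n\le N$, an algorithm receives $n$ and $(Y_n,\delta_n)$, and it must output a number $\Theta_n^*$ before the next observation arrives.

An *operation* is a memory access, a comparison, an arithmetic operation, an integer part, the drawing of a random word, or an evaluation of $\exp$, $\ln$ or $K$ to word precision. The *updating time* is the expected number of operations in the $N$ steps, divided by $N$. The algorithm, which may depend on $N$, *tracks $\Theta_n$ at rate $n^{-a}$* if

$$\sup_N\ \sum_{n\le N}P\big(|\Theta_n^*-\Theta_n|>n^{-a}\big)<\infty .\tag{2}$$

This is the finite-horizon form of $\Theta_n^*-\Theta_n=O_{a.co}(n^{-a})$. With complete data, a running sum achieves (2) in constant time for every $a$, if $c_0$ is large enough.

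We write $\lesssim$ for an inequality up to a constant factor, and $\lambda(r)=-\ln(1-1/r)$.

## 3. UPDATING ALGORITHMS

In this section $c_0$ is large enough, depending on $a$. The algorithms store the sample and work in *epochs* $m<n\le2m$, where $m$ is a power of two. All auxiliary structures are rebuilt at the start of an epoch. "With high probability" (w.h.p.) means simultaneously for all $n$ in the epoch, outside an event of probability $O(m^{-2})$. Such events contribute a finite amount to (2).

### 3.1. Logarithmic time

**Theorem 3.1.** Under (C.1), (K.1) and (H.1), for every $a>0$, both $S_n(t)$ and $\widehat f_n^\ell(t)$ can be tracked at rate $n^{-a}$ with updating time $O(\ln N)$.

For $J=(u,u']\subset[0,\theta]$, and with all indices at most $n$, put

$$P_n(J)=\prod_{Y_i\in J}\Big(1-\frac{\delta_i}{R_n(Y_i)}\Big),\qquad V_n(J)=\frac n{b_n}\sum_{Y_i\in J}\frac{v_i}{R_n(Y_i)}\prod_{u<Y_j<Y_i}\Big(1-\frac{\delta_j}{R_n(Y_j)}\Big).$$

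Since $S_n(y-)G_n(y-)=R_n(y)/n$, we have the decomposition

$$\widehat f_n^\ell(t)=S_n(u)V_n(J)+\frac1{b_n}\sum_{Y_i\notin J}\frac{v_i}{G_n(Y_i)}.\tag{3}$$

In particular $\widehat f_n^\ell(t)=V_n((0,\theta])$, while $S_n(t)=P_n((0,t])$. Theorem 3.1 therefore follows from the next lemma.

**Lemma 3.2.** Fix $a'>0$, and let $J$ be deterministic, possibly depending on $m$. At every step of the epoch, $P_n(J)$ and $V_n(J)$ can be computed within $m^{-a'}$ w.h.p., at a total expected cost of $O(m+m|J|\ln m)$ operations.

### 3.2. Constant time

**Theorem 3.3.** Under (C.1), (K.1) and (H.1), for every $a<3/2$, both $S_n(t)$ and $\widehat f_n^\ell(t)$ can be tracked at rate $n^{-a}$ with updating time $O(1)$.

For $1<a<3/2$ the error is smaller than the weight of one observation. In particular, the pointwise almost complete rates in [13] for (1) carry over to the computed values.

The proof uses a von Mises expansion (see [9]) around the first $m$ observations. Let $u\le\theta$, and take either $e_i=\delta_i1_{\{Y_i\le u\}}$ or $e_i=(1-\delta_i)1_{\{Y_i\le u\}}$. Then $\Lambda_n=\sum_{i\le n}e_i\lambda(R_n(Y_i))$ equals $-\ln S_n(u)$ or $-\ln G_n(u)$, respectively. Put $\widehat H=R_m/m$ and

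$$W_r(y)=\frac1m\sum_{i\le m}\frac{e_i1_{\{Y_i\le y\}}}{\widehat H(Y_i)^r},\qquad \psi_i=\frac{e_i}{\widehat H(Y_i)}-W_2(Y_i),\qquad \omega_i=2W_3(Y_i)-\frac{e_i}{\widehat H(Y_i)^2}.$$

**Lemma 3.4.** W.h.p., uniformly in $u\le\theta$,

$$\exp\Lambda_n=\Big(1+\frac1n\sum_{i\le n}\psi_i\Big)\exp W_1(u)+O(m^{-1}\ln^5m),\tag{4}$$

$$\Lambda_n=W_1(u)+\frac2n\sum_{i\le n}\psi_i+\frac1{n^2}\sum_{i\le n}\omega_i\Big(R_n(Y_i)-\frac12\Big)+O(m^{-3/2}\ln^5m).\tag{5}$$

**Lemma 3.5.** Fix $\eta>0$ and $u\le\theta$. Let $\omega_1,\dots,\omega_{2m}$ be any data-dependent weights that are bounded by a constant w.h.p. and take a common value for all $Y_i>u$. If the pairs $(Y_i,\omega_i)$ are presented in turn, the sums $\sum_{i\le n}\omega_iR_n(Y_i)$ can be computed in turn within $m^{1/2+\eta}$ w.h.p., with $O(m)$ operations in total.

## 4. LOWER BOUND

We add two conditions. The first makes censored and uncensored observations interleave before $t$. The second is needed only for the density estimator.

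- (C.2) $f$ and $g$ are bounded away from zero on a compact interval $J_0\subset(0,t)$ of positive length.
- (F.1) $f$ is continuous and positive at $t$.

We now count only memory accesses, as in the cell probe model [22]. Within a step, the algorithm may compute anything from $n$, the exact observation, a random seed and the cells it has read. Only the memory is carried from one step to the next. This covers the algorithms of Section 2, since their working registers can be saved with $O(1)$ accesses per step.

**Theorem 4.1.** Assume (C.1), (C.2), (F.1), (K.1) and (H.1), and let $a>3/2$ and $c_0\ge1$. For every algorithm that tracks $S_n(t)$ or $\widehat f_n^\ell(t)$ at rate $n^{-a}$, there is $c>0$ such that, for all large $N$, its expected number of memory accesses is at least

$$c\,N\,\frac{\ln N}{\ln\ln N}.$$

The proof is by contradiction and has five lemmas. We may take $a<2$. Choose $i_0$ with $h_i<t-\max J_0$ for $i>i_0$, and condition throughout on $\delta_1=\dots=\delta_{i_0}=0$. This multiplies expected costs and error probabilities by at most a constant, and it ensures that $v_i=0$ whenever $Y_i\le\max J_0$. Put

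$$\kappa=2a-3,\qquad k=\lceil N^{1-\kappa}\rceil,\qquad \beta=w\lceil\ln N\rceil,\qquad \tau=\varepsilon\,\frac{\ln N}{\ln\beta},$$

so that $N^{2-a}\le\sqrt k$ and $\beta\asymp\ln^2N$. Suppose that the expected number of accesses is at most $\tau N$. Below, constants do not depend on $\varepsilon\in(0,1)$, and $N$ is large given $\varepsilon$.

The first lemma finds two adjacent periods that share few cells.

**Lemma 4.2.** There are deterministic integers $N/2<n_0<n_1<n_1+L\le N$, with $k$ dividing $L$, such that

$$N^{1-\kappa/2}\le L\le N^{1-\kappa/4},\qquad \beta^3L\le n_1-n_0\le2\beta^3L,$$

and the following holds. Let $\mathcal W$ be the set of cells written in steps $(n_0,n_1]$, and $\mathcal P$ the set of cells accessed in steps $(n_1,n_1+L]$. Then

$$E|\mathcal W|\lesssim\tau\beta^3L,\qquad E|\mathcal P|\lesssim\tau L,\qquad E|\mathcal W\cap\mathcal P|\lesssim\varepsilon L,\tag{6}$$

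$$\sum_{n\in\{n_1,\,n_1+k,\,\dots,\,n_1+L\}}P\big(|\Theta_n^*-\Theta_n|>n^{-a}\big)\lesssim\frac{L}{kN}.\tag{7}$$

Let $\mathcal I=\{i\in(n_0,n_1]:Y_i\in J_0\}$. We split the randomness into three parts:

- the hidden indicators $A=(\delta_i)_{i\in\mathcal I}$;
- the background $B$, consisting of the seed, all $Y_i$ with $i\le n_1$, and the other $\delta_i$ with $i\le n_1$;
- the future $Z=(Y_n,\delta_n)_{n_1<n\le n_1+L}$, whose law we call $\mu$.

The future is independent of $(A,B)$. Given $B$, the hidden indicators are independent, with means $\pi(Y_i)$, where $\pi=fG/(fG+gS)$. By (C.1) and (C.2), $\pi$ is bounded away from $0$ and $1$ on $J_0$. Define

$$\zeta_i=\delta_i-\pi(Y_i),\qquad x(y)=\sum_{i\in\mathcal I}\frac{\zeta_i}{H(Y_i)^2}\,1_{\{Y_i\le y\}}.$$

Cut the future into consecutive *segments* of $k$ steps, and let $s_j$ be the sum of $x(Y_n)$ over segment $j$.

**Lemma 4.3.** There are a function $\Gamma_0$ of $(A,B)$ with $O(\ln N)$ bits, and estimates $\widehat s_j$ computed from $B$, $Z$, $\Gamma_0$ and the outputs of steps $(n_1,n_1+L]$, such that $E\sum_j(\widehat s_j-s_j)^2\lesssim L$.

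Put $M=\beta L$. We write $\mathcal L$ for a law, $\mathrm{KL}$ for relative entropy and $\mathrm I$ for mutual information.

**Lemma 4.4.** On an enlarged probability space, there are $\mathbf Z=(Z^1,\dots,Z^\beta)$ and a discrete variable $\Pi$ such that:

(i) each $(A,B,Z^b)$ has the law of $(A,B,Z)$, and the corresponding estimates $\widehat s_j$ are almost surely functions of $(B,\Pi,Z^b)$;

(ii) $A$ and $\mathbf Z$ are independent given $(B,\Pi)$;

(iii) $\mathrm I(A;\Pi,\mathbf Z\mid B)+\mathrm{KL}(\mathcal L(\mathbf Z)\,\|\,\mu^{\otimes\beta})\lesssim\varepsilon M\ln\beta$;

(iv) $E\,\mathrm{KL}(\mathcal L(\mathbf Z\mid B,\Pi)\,\|\,\mu^{\otimes\beta})\lesssim\varepsilon M\ln N$.

Pool the observed times of the $\beta$ futures and sort them as $y_1<\dots<y_M$. They are almost surely distinct by (iii). Let $\mathcal F$ be the $\sigma$-field generated by $(B,\Pi,y_1,\dots,y_M)$. Put $\widetilde x_i=x(y_i)+\xi_i$, where the $\xi_i$ are new independent uniform variables on $[0,1]$. The conditional covariance matrix has a Cholesky factorization

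$$\Sigma=\mathrm{Cov}(\widetilde x\mid\mathcal F)=U\,\mathrm{diag}(p_1,\dots,p_M)\,U^\top,$$

with $U$ lower triangular with unit diagonal. Thus $p_i$ is the residual variance in the affine prediction of $\widetilde x_i$ from $\widetilde x_1,\dots,\widetilde x_{i-1}$. Let $\mathcal R=\{i:p_i>\ln\beta\}$.

Since $\mathcal F$ says little about $A$, many of the $p_i$ are large. On the other hand, a large $p_i$ lets us predict the segment in which $y_i$ arrived, and $\mathcal F$ says little about that either.

**Lemma 4.5.** There is $c_1>0$ such that $E|\mathcal R|\ge c_1M$ for all sufficiently small $\varepsilon$.

**Lemma 4.6.** We have $E|\mathcal R|\lesssim\varepsilon M$.

For small $\varepsilon$ these lemmas contradict each other, which proves Theorem 4.1.

**Remark 4.7.** The form of $\Theta_n$ is used only in Lemma 4.3. Consider i.i.d. labelled observations $(Y_i,\delta_i)$ with a bounded density on a bounded interval, where both labels have subdensities bounded below on a common subinterval. The Wilcoxon rank sum $n^{-2}\sum_{i\le n}\delta_iR_n(Y_i)$ satisfies Lemma 4.3 with $H^{-2}$ replaced by $1$ in $x$, with $\bar x=\sum_{\mathcal I}\zeta_iH(Y_i)$ in the proof, and with no Taylor remainder. Together with Lemma 3.5, this gives the same threshold $3/2$ for that statistic.

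## 5. CONCLUSION

Under the stated conditions, the kernel estimator (1) and the Kaplan–Meier estimator can be tracked at rate $n^{-a}$ in constant average time if $a<3/2$, and cannot if $a>3/2$. Complete data have no such limit. We leave open the case $a=3/2$, the factor $\ln\ln N$ between Theorems 3.1 and 4.1, and the lower bound under mere convergence in probability.

## 6. APPENDIX

We first record a consequence of Bernstein's inequality. Let $N_n(J)$ count the uncensored observations, or the censored ones, that lie in $J$ and have index at most $n$. W.h.p., for all intervals $J\subset[0,\theta]$ and all $m\le n\le2m$,

$$|N_n(J)-EN_n(J)|\lesssim\sqrt{1+m|J|}\,\ln m,\qquad R_m(\theta)\ge mH(\theta)/2.\tag{8}$$

It suffices to treat endpoints on a grid of mesh $\theta/m$ and then use monotonicity. Since the density of $Y$ is bounded, $w$ bits also suffice w.h.p. to order these observations, among themselves and relative to the grid points used below.

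### Proof of Lemma 3.2

We store truncated series in trees, as in the multipole method [10]. Let

$$A_i=\begin{pmatrix}-\delta_i&v_i/m\\0&0\end{pmatrix},\qquad \Phi_n=\prod_{Y_i\in J}\Big(\mathrm{Id}+\frac{A_i}{R_n(Y_i)}\Big),$$

with the factors ordered by increasing $Y_i$. The $A_i$ are bounded, and the first row of $\Phi_n$ is $(P_n(J),\,b_nV_n(J)/(nm))$. So it is enough to compute $\Phi_n$ within an arbitrary negative power of $m$.

Fix a large integer $p$ and cut $J$ into $\lceil\sqrt m\rceil$ equal bins. On (8), each bin holds $O(\sqrt m)$ observations and has $\gtrsim m$ observations to its right.

*Within a bin.* For a run $E$ of consecutive observations, put

$$M_E(r)=\prod_{i\in E}\Big(\mathrm{Id}+\frac{A_i}{r+r_i}\Big),$$

where $r_i=|E|,\dots,1$ from left to right. If $E$ is $E'$ followed by $E''$, then

$$M_E(r)=M_{E'}(r+|E''|)\,M_{E''}(r).$$

Hence the coefficients of $1,r^{-1},\dots,r^{1-p}$ in $M_E$ are obtained exactly from those in $M_{E'}$ and $M_{E''}$, in $O(1)$ operations. We keep them, with $|E|$, at the nodes of a balanced search tree for each bin. An insertion costs $O(\ln m)$.

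For complex $|r|\ge2|E|$ we have $\|M_E(r)\|\le\exp(O(|E|/|r|))$. By Cauchy's estimates, the truncated series $\widetilde M_E$ of a bin satisfies, for $|r|\gtrsim m$,

$$\|\widetilde M_E(r)-M_E(r)\|\lesssim m^{-p/2},\qquad \|\widetilde M_E(r)\|\le1+O(m^{-1/2}).\tag{9}$$

*Across bins.* Divide the epoch into phases of $\lceil\sqrt m\rceil$ steps. At the start of a phase, record the number $\rho_E$ of observations to the right of each bin $E$, and build a balanced binary tree over the bins. For a node $\mathcal N$, let $k_{E,\mathcal N}$ count the arrivals of the current phase in the bins of $\mathcal N$ to the right of $E$. Put

$$\Psi_{\mathcal N}(z,s)=\prod_{E\in\mathcal N}\widetilde M_E(\rho_E+s+zk_{E,\mathcal N}).$$

If $\mathcal N$ has children $\mathcal N'$ and $\mathcal N''$, and $\mathcal N''$ has received $k''$ arrivals in the phase, then

$$\Psi_{\mathcal N}(z,s)=\Psi_{\mathcal N'}(z,s+zk'')\,\Psi_{\mathcal N''}(z,s).$$

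The substitution is linear, so this identity determines exactly the Taylor coefficients of total degree less than $p$. We store these coefficients and the arrival count at each node. Building the tree costs $O(\sqrt m)$ per phase, and an arrival in $J$ changes $O(\ln m)$ nodes.

Let $k_+$ count the arrivals of the phase to the right of $J$. By (9), the root satisfies $\Psi(1,k_+)=\Phi_n+O(m^{(1-p)/2})$. Also by (9), the function $z\mapsto\Psi(z,zk_+)$ is analytic and bounded on a disc of radius $c\sqrt m$. Evaluating the stored polynomial at $(1,k_+)$ therefore adds an error $O(m^{-p/2})$, and takes constant time.

An observation costs $O(\ln m)$ if it lies in $J$, and $O(1)$ otherwise. This includes the first $m$ observations, which are reinserted at the start of the epoch. The stated cost follows.

Finally, in the variables $\sqrt m/r$, $z$ and $s/\sqrt m$, all stored coefficients and shifts are bounded. Each node is recomputed from its children and the depth is $O(\ln m)$. Rounding errors are thus multiplied by at most $m^{O(1)}$, which is harmless for large $c_0$. □

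### Proof of Lemma 3.4

Work on (8). Put $D=R_n-n\widehat H$, and define the signed measure $\nu$ by

$$\int\varphi\,d\nu=\sum_{i\le n}e_i\varphi(Y_i)-\frac nm\sum_{i\le m}e_i\varphi(Y_i).$$

On $[0,\theta]$ we have $\widehat H\gtrsim1$ and $|D|\lesssim\sqrt m\ln m$. Consider an interval of length $\theta2^{-j}$ with $2^j\le m$. Its $\nu$-measure and the oscillation of $D$ on it are $O(\sqrt m\,2^{-j/2}\ln m)$, and the oscillation of $\widehat H$ is $O(2^{-j}\ln m)$. For $r=1,2$, the function $\varphi=D^r/\widehat H^{r+1}$ therefore oscillates on it by $O(m^{r/2}2^{-j/2}\ln^3m)$.

Let $\varphi_j$ be the step function obtained by evaluating $\varphi$ at the left endpoints of the dyadic intervals of generation $j$. Summing over these intervals gives

$$\Big|\int(\varphi_j-\varphi_{j-1})\,d\nu\Big|\lesssim m^{(r+1)/2}\ln^4m.$$

The same bound holds for $\int\varphi_0\,d\nu$. It also holds for $\int(\varphi-\varphi_j)\,d\nu$ when $2^j=m$, since $\nu$ has total variation at most $4m$. Hence

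$$\Big|\int D^r\widehat H^{-r-1}\,d\nu\Big|\lesssim m^{(r+1)/2}\ln^5m,\qquad r=1,2.\tag{10}$$

Taylor's formula gives

$$\lambda(R_n)=\frac1{n\widehat H}+\frac{1/2-D}{n^2\widehat H^2}+\frac{D^2}{n^3\widehat H^3}+O(m^{-5/2}\ln^3m).\tag{11}$$

Moreover, by the definition of $W_r$,

$$\frac1m\sum_{i\le m}e_i\frac{D}{\widehat H^2}(Y_i)=\sum_{j\le n}W_2(Y_j)-nW_1(u),$$

$$\frac1m\sum_{i\le m}e_i\frac{D^2}{\widehat H^3}(Y_i)=\sum_{j\le n}W_3(Y_j)\big(2R_n(Y_j)-1\big)-2n\sum_{j\le n}W_2(Y_j)+n^2W_1(u).$$

Evaluate (11) at $Y_i$, multiply by $e_i$ and sum over $i\le n$. Using (10) with $r=2$ and the second identity gives (5). Using instead (10) with $r=1$ and the first identity gives

$$\Lambda_n=W_1(u)+\frac1n\sum_{i\le n}\psi_i+O(m^{-1}\ln^5m).$$

Since $1/\widehat H$ is monotone and bounded, integration by parts gives $|\int\widehat H^{-1}d\nu|\lesssim\sqrt m\ln m$. By (11), $|\Lambda_n-W_1(u)|\lesssim m^{-1/2}\ln m$. Expanding the exponential proves (4). □

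### Proof of Lemma 3.5

Counters handle the diagonal terms and all pairs with an observation beyond $u$. It remains to follow $\sum_{i,j\le n}\omega_i1_{\{Y_i<Y_j\le u\}}$. Its increment is zero if $Y_{n+1}>u$. Otherwise it is

$$\sum_{i\le n,\,Y_i\le u}\big(\omega_i1_{\{Y_i<Y_{n+1}\}}+\omega_{n+1}1_{\{Y_i>Y_{n+1}\}}\big).\tag{12}$$

Let $d=\lceil m^{\eta/2}\rceil$, and use one level for each $j\ge0$ with $d^j\le2m$. There are $O(1)$ levels. After step $n$, level $j$ is responsible for the indices

$$d^{j+1}\lfloor n/d^{j+1}\rfloor<i\le d^j\lfloor n/d^j\rfloor.$$

These sets partition $\{1,\dots,n\}$. Level $j$ cuts $[0,u]$ into $d^j$ equal bins. It stores an unsorted array for each bin, together with the count and total weight of each bin and their cumulative sums.

This level changes only when $d^j$ divides $n$. It then receives $d^j$ indices or is emptied, at cost $O(d^j)$. The total cost is $O(m)$. By Bernstein's inequality, w.h.p. every bin always holds $O(d)$ observations.

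At each level, the cumulative sums give exactly the contribution to (12) of all bins except the one containing $Y_{n+1}$. If that bin is nonempty, draw one of its members uniformly and multiply its contribution by the size of the bin. This estimates (12) in $O(1)$ operations.

Given the data, the errors at different steps are independent, centred and of size $O(d)$. By Hoeffding's inequality, all their partial sums are $O(d\sqrt m\ln m)=o(m^{1/2+\eta})$ w.h.p. Finite word length, in the sums and in the draws, adds an error $m^{O(1)}2^{-w}$. □

### Proof of Theorem 3.3

At the start of the epoch, distribute the earlier observations that lie in $[0,\theta]$ among $m$ equal buckets. The expected sum of the squared bucket sizes is $O(m)$. We can therefore sort them and tabulate $\widehat H,W_1,W_2,W_3$ in expected time $O(m)$. Each table is evaluated at a new observation in expected time $O(1)$.

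Choose $0<\eta<3/2-a$. By (5) and Lemma 3.5, for any $u\le\theta$ fixed during the epoch, we obtain $S_n(u)$ within $O(m^{-3/2+\eta})$ w.h.p., at total expected cost $O(m)$. Taking $u=t$ proves the first assertion.

For the density, use (3) with $J=(t-1/\ln m,\,t+1/\ln m]$, for large $m$. Lemma 3.2 gives $V_n(J)$ within $m^{-2}$ at cost $O(m)$. Since $Ev_i\lesssim h_i^{1-\ell}$, $v_i\lesssim h_n^{-\ell}$ for $i\le n$, and $b_n\ge nh_n^{1-\ell}$, Bernstein's inequality gives

$$V_n(J)\lesssim b_n^{-1}\sum_{i\le n}v_i\lesssim1\quad\text{w.h.p.}$$

The first term of (3) is thus known within $O(m^{-3/2+\eta})$.

Let $\mathcal E$ index the nonzero terms of the remaining sum in (3). If $i\in\mathcal E$, then $h_i\ge1/\ln m$, so $i\le(h_1\ln m)^{1/\gamma}$. Hence $\mathcal E$ is known at the start of the epoch, and $\sum_{\mathcal E}v_i\le(\ln m)^{O(1)}$.

Take $W_r$ for the censored observations with $u=\theta$. Put $\alpha_i=v_i\exp W_1(Y_i)$ and

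$$\chi(y,\delta)=\sum_{i\in\mathcal E}\alpha_i\Big(\frac{(1-\delta)1_{\{y\le Y_i\}}}{\widehat H(y)}-W_2(y\wedge Y_i)\Big).$$

Applying (4) at each $u=Y_i$, $i\in\mathcal E$, gives

$$\sum_{i\in\mathcal E}\frac{v_i}{G_n(Y_i)}=\sum_{i\in\mathcal E}\alpha_i+\frac1n\sum_{j\le n}\chi(Y_j,\delta_j)+O\big(m^{-1}(\ln m)^{O(1)}\big).$$

The step functions $\chi(\cdot,0)$ and $\chi(\cdot,1)$ jump only at $Y_1,\dots,Y_m$. Cumulative sums of $\alpha_i$ and $\alpha_iW_2(Y_i)$ tabulate them in time $O(m)$. The right side is therefore followed by one running sum. Since $b_n\gtrsim m^{1/2}$, the resulting error in (3) is $O(m^{-3/2+\eta})$. □

### Proof of Lemma 4.2

By (2), there is $n^*\in(N/2,N/2+k]$ such that the error probabilities at the times $n^*+jk\le N$ sum to $O(1/k)$. At level $j$, cut $(n^*,N]$ into consecutive blocks of length $L_j=k(2\beta^3)^j$. Keep the levels with $N^{1-\kappa/2}\le L_j\le N^{1-\kappa/4}$. There are $\gtrsim\ln N/\ln\beta$ of them.

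Call a block admissible if it lies in the second half of a complete block of the next level. Its *past* is the part of that parent block which precedes it. There are at least $N/(5L_j)$ admissible blocks at level $j$. For each of them, define $\mathcal W$ from its past and $\mathcal P$ from the block itself.

Charge a cell of $\mathcal W\cap\mathcal P$ to its first access in the block. The preceding access to this cell lies in the same parent block, but in a different child. This determines the level, so no access is charged twice. The sum of $E|\mathcal W\cap\mathcal P|$ over all levels and admissible blocks is thus at most $\tau N$. At some level it is $O(\varepsilon N)$.

Let $L$ be the block length at this level. Each step belongs to at most one block and to at most $2\beta^3$ pasts. Each time $n^*+jk$ appears in the sum (7) for at most two blocks. Hence the four bounds in (6) and (7) hold on average over the admissible blocks. By Markov's inequality, one block satisfies them all, with larger constants. □

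### Proof of Lemma 4.3

The ranks do not depend on $A$. By the product formula for $S_n(t)$,

$$X_n:=n^2\sum_{i\in\mathcal I}\zeta_i\lambda(R_n(Y_i))=-n^2\ln\Theta_n+(\text{a function of }B,Z)\tag{13}$$

for $n_1\le n\le n_1+L$, whenever the terms are finite. The same identity holds for $\widehat f_n^\ell(t)$. Indeed, all its nonzero terms lie to the right of $J_0$, so they depend on $A$ only through the common factor $\exp\sum_{\mathcal I}(1-\delta_i)\lambda(R_n(Y_i))$.

In this proof, a negligible event is one of probability $O(N^{-10})$. Outside such an event, $\Theta_n\gtrsim1$ for all these $n$. For $S_n(t)$ this follows from $S_n(t)\ge R_n(\theta)/n$. For the density it follows from Bernstein's inequality, since $\widehat f_n^\ell(t)\ge b_n^{-1}\sum v_i$ and (F.1) gives $Ev_i\gtrsim h_i^{1-\ell}$ for large $i$.

Consider segment $j$, say $(n,n+k]$, and put $d(y)=R_{n+k}(y)-R_n(y)-kH(y)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, outside a negligible event,

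$$\sup|R_n-nH|\le\sqrt N\ln N,\qquad \sup|d|\le\sqrt k\ln N.$$

Fix $y\in J_0$, write $H=H(y)$, and let $F(s,r)=s^2\lambda(r)$. Along the line from $(n,R_n(y))$ to $(n+k,R_{n+k}(y))$,

$$\partial_rF=-H^{-2}+O(N^{-1/2}\ln N),$$

$$\partial_sF+H\,\partial_rF=\frac1H-H\Big(\frac sr-\frac1H\Big)^2+O(N^{-1})=\frac1H+O(N^{-1}\ln^2N).$$

The increment of $F$ is therefore $k/H-d(y)/H^2+\Delta(y)$, with $|\Delta(y)|\lesssim\sqrt{k/N}\ln^2N$. Putting $\bar x=\sum_{\mathcal I}\zeta_i/H(Y_i)$, we get

$$s_j=k\bar x+\sum_{i\in\mathcal I}\frac{\zeta_i\,d(Y_i)}{H(Y_i)^2},\qquad X_{n+k}-X_n=2k\bar x-s_j+\sum_{i\in\mathcal I}\zeta_i\Delta(Y_i).$$

Given $(B,Z)$, the functions $d$ and $\Delta$ are fixed, and the $\zeta_i$ are independent and centred. Also $|\mathcal I|\le2\beta^3L\le2\beta^3N^{1-\kappa/4}$. By Hoeffding's inequality, outside a negligible event,

$$|s_j-k\bar x|\lesssim\sqrt{k\beta^3L}\,\ln^2N,\qquad |s_j-2k\bar x+X_{n+k}-X_n|\le\sqrt k.\tag{14}$$

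Let $\Gamma_0$ consist of $\bar x$ and $\Theta_{n_1}^*$, truncated to $[-N^2,N^2]$ and rounded to multiples of $N^{-2}$. Estimate $2k\bar x-X_{n+k}+X_n$ using $\Gamma_0$, the outputs and (13). Let $\widehat s_j$ be the projection of this estimate onto the interval of half-length $\sqrt{k\beta^3L}\ln^3N$ centred at $k$ times the rounded $\bar x$. If the estimate is undefined, use the centre.

Outside the negligible events, this interval contains $s_j$. If, in addition, the outputs at both ends of the segment are accurate, then $|\widehat s_j-s_j|\lesssim N^{2-a}+\sqrt k\lesssim\sqrt k$. In every case the error is $O(N^2)$. By (7),

$$E\sum_j(\widehat s_j-s_j)^2\lesssim\frac Lk\,k+k\beta^3L\ln^6N\cdot\frac L{kN}+1\lesssim L.\qquad\square$$

### Proof of Lemma 4.4

We use the standard properties of entropy and information in [5]. Put $\rho=\beta^{-3}$.

*Construction.* Let $\mathcal C$ contain $\mathcal W\cap\mathcal P$, and each other cell of $\mathcal W$ independently with probability $\rho$. Let $\Gamma$ consist of $\Gamma_0$ together with the addresses of the cells in $\mathcal C$ and their contents at time $n_1$. Put $\mathcal W'=\mathcal W\setminus\mathcal C$.

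Given $(B,\Gamma)$ and a possible future $z$, define a simulated run. Take the memory at time $n_0$, which is a function of $B$. Overwrite the cells listed in $\Gamma$, and execute steps $(n_1,n_1+L]$ on $z$. Let $\mathcal P^*(z)$ be the set of cells accessed.

The true and simulated initial memories differ only on $\mathcal W'$. The two runs therefore agree up to their first access to $\mathcal W'$. In particular, one avoids $\mathcal W'$ exactly when the other does, and then they coincide.

The probability of a given value of $\mathcal C$, conditionally on $(A,B,Z)$, is

$$1_{\{\mathcal W\cap\mathcal P\subset\mathcal C\subset\mathcal W\}}\,\rho^{|\mathcal C|-|\mathcal W\cap\mathcal P|}(1-\rho)^{|\mathcal W'|}.$$

Hence $\mathcal L(Z\mid A,B,\Gamma)$ has a $\mu$-density proportional to

$$1_{\{\mathcal P^*(z)\cap\mathcal W'=\emptyset\}}\;\rho^{-|\mathcal P^*(z)\cap\mathcal C|}.\tag{15}$$

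Given $(A,B,\Gamma)$, draw $Z^1,\dots,Z^\beta$ independently from this law. The set $\mathcal V=\bigcup_b\mathcal P^*(Z^b)\setminus\mathcal C$ is disjoint from $\mathcal W'$. Let $\mathcal Q$ contain $\mathcal V$, avoid $\mathcal W'$, and contain every other cell independently with probability $\rho$. Set $\Pi=(\Gamma,\mathcal Q)$.

*Proof of (i).* Each $(A,B,\Gamma,Z^b)$ has the law of $(A,B,\Gamma,Z)$. Its true outputs are almost surely those of the simulated run, which depends only on $(B,\Gamma,Z^b)$.

*Proof of (ii).* Let $P_\rho$ be the law of a set that contains each cell independently with probability $\rho$. The conditional probability of $\mathcal Q$ is

$$P_\rho(\mathcal Q)\cdot1_{\{\mathcal V\subset\mathcal Q\}}\,\rho^{-|\mathcal V|}\cdot1_{\{\mathcal W'\cap\mathcal Q=\emptyset\}}(1-\rho)^{-|\mathcal W'|}.\tag{16}$$

The two indicators in (16) imply the indicator in (15) for every $Z^b$. The latter can therefore be dropped from the joint density. Given $(B,\Gamma,\mathcal Q)$, every remaining factor depends on $A$ alone or on $\mathbf Z$ alone. This includes the normalizing constant of (15), and proves (ii).

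*Proof of (iii).* Mutual information is at most the expected relative entropy to any reference law that depends only on the conditioning variables. Comparing $\mathcal C$ with an independent $\rho$-sample of $\mathcal W$ gives

$$I_0:=E\,\mathrm{KL}(\mathcal L(Z\mid A,B,\Gamma)\,\|\,\mu)=\mathrm I(Z;\Gamma\mid A,B)\le E|\mathcal W\cap\mathcal P|\ln\frac1\rho\lesssim\varepsilon L\ln\beta.$$

By construction, $E\,\mathrm{KL}(\mathcal L(\mathbf Z\mid A,B,\Gamma)\,\|\,\mu^{\otimes\beta})=\beta I_0$. This bounds both $\mathrm{KL}(\mathcal L(\mathbf Z)\,\|\,\mu^{\otimes\beta})$ and $\mathrm I(A;\mathbf Z\mid B,\Gamma)$.

By (6), $E|\mathcal C|\lesssim\tau L$. Since $w\tau\le\beta$, encoding $\Gamma$ as a list gives

$$\mathrm I(A;\Gamma\mid B)\lesssim wE|\mathcal C|+\ln N\lesssim M.$$

Comparing $\mathcal Q$ with $P_\rho$ conditioned to contain $\mathcal V$ gives

$$\mathrm I(A;\mathcal Q\mid B,\Gamma,\mathbf Z)\le E|\mathcal W|\ln\frac1{1-\rho}\lesssim\tau L\le M.$$

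The chain rule proves (iii), because $\varepsilon\ln\beta\ge1$ for large $N$.

*Proof of (iv).* Compare $\mathcal Q$ with $P_\rho$ conditioned to avoid $\mathcal W'$. Then

$$\mathrm I(\mathbf Z;\mathcal Q\mid A,B,\Gamma)\le E|\mathcal V|\ln\frac1\rho\lesssim\beta\tau L\ln\beta=\varepsilon M\ln N.$$

By convexity, adding $A$ to the conditioning can only increase the left side of (iv). It then equals the last mutual information plus $\beta I_0$. □

### Proof of Lemma 4.5

Put $y_0=0$ and $m_i=\#\{j\in\mathcal I:y_{i-1}<Y_j\le y_i\}$. These counts are $\mathcal F$-measurable, and $\sum_im_i\le2\beta^2M$.

*Many of the $m_i$ are large.* List the $M$ observations of $\mathbf Z$ future by future, in order of arrival. Let $N_c$ count those that lie within $1/(\beta M)$ of an earlier one in the list. Under $\mu^{\otimes\beta}$, each has conditional probability $O(1/\beta)$ of being counted. So $\beta^{N_c}$ has expectation $\exp(O(M))$ under this law. The variational inequality for relative entropy and Lemma 4.4 (iii) give, under the actual law,

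$$\ln\beta\;EN_c\le\mathrm{KL}(\mathcal L(\mathbf Z)\,\|\,\mu^{\otimes\beta})+O(M)\lesssim\varepsilon M\ln\beta.$$

At most $2N_c$ gaps between consecutive points $y_1,\dots,y_M$ are shorter than $1/(\beta M)$. By Lemma 4.4 (i), the expected number of points in $J_0$ is $MP(Y\in J_0)$. For small $\varepsilon$, the expected number of gaps inside $J_0$ of length at least $1/(\beta M)$ is therefore $\gtrsim M$.

Now $n_1-n_0\ge\beta^2M$, $\beta\ge\ln^2N$, and the density of $Y$ is bounded below on $J_0$. By Bernstein's inequality on a grid, with probability $1-o(1)$ every subinterval of $J_0$ of that length contains $\gtrsim\beta$ points indexed by $\mathcal I$. Thus, for some $c_2>0$,

$$E\sum_i\tfrac12\ln(1+m_i)\ge c_2M\ln\beta.\tag{17}$$

*Lower bound on the entropy of $\widetilde x$.* Fix $B$ and the $y_i$. Let $\varphi_0$ be the density that $\widetilde x$ would have if $A$ were drawn from $\mathcal L(A\mid B)$. Under that law, the increments $x(y_i)-x(y_{i-1})$ are independent. The $i$th is a sum of $m_i$ independent variables. Each of these takes two values at distance at least $1$, with probabilities bounded away from zero.

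By the Kolmogorov–Rogozin inequality [18, Chapter III], such a sum falls in any interval of length $2$ with probability $O((1+m_i)^{-1/2})$. The value $\varphi_0(z)$ is the probability that $x(y_i)\in[z_i-1,z_i]$ for every $i$. This event confines each increment to an interval of length $2$, so

$$-\ln\sup\varphi_0\ge\sum_i\tfrac12\ln(1+m_i)-O(M).$$

Let $\varphi$ be the actual density of $\widetilde x$ given $\mathcal F$. By data processing,

$$E\,\mathrm{KL}(\varphi\,\|\,\varphi_0)\le E\,\mathrm{KL}(\mathcal L(A\mid\mathcal F)\,\|\,\mathcal L(A\mid B))\le\mathrm I(A;\Pi,\mathbf Z\mid B)\lesssim\varepsilon M\ln\beta.$$

By (17), for small $\varepsilon$, the conditional differential entropy satisfies

$$\mathrm{ent}(\widetilde x\mid\mathcal F)=-E\ln\varphi_0(\widetilde x)-E\,\mathrm{KL}(\varphi\,\|\,\varphi_0)\ge\tfrac12c_2M\ln\beta.\tag{18}$$

*Upper bound.* The Gaussian law maximizes entropy for a given covariance, and $\det\Sigma=\prod_ip_i$. Hence

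$$\mathrm{ent}(\widetilde x\mid\mathcal F)\le\tfrac12E\sum_i\ln p_i+O(M).$$

Predicting $\widetilde x_i$ by $\widetilde x_{i-1}$, and $\widetilde x_1$ by $0$, shows that $p_i\lesssim(1+m_i)^2$. Use this for $i\in\mathcal R$, together with $\ln(1+m_i)\le2\ln\beta+m_i/\beta^2$. For $i\notin\mathcal R$, use $p_i\le\ln\beta$. We obtain

$$\mathrm{ent}(\widetilde x\mid\mathcal F)\le2E|\mathcal R|\ln\beta+\tfrac12M\ln\ln\beta+O(M).$$

Comparison with (18) proves the lemma, with $c_1=c_2/5$. □

### Proof of Lemma 4.6

The $\beta$ futures have $q=M/k\ge N^{\kappa/2}$ segments in all. Let $\sigma_i\in\{1,\dots,q\}$ be the segment in which $y_i$ arrived.

*Lower bound on the entropy of $\sigma$.* Under $\mu^{\otimes\beta}$, the vector $\sigma$ is independent of the sorted times. It is uniform on a set of size $M!/(k!)^q\ge(q/e)^M$. Lemma 4.4 (iv) and the chain rule for relative entropy give

$$\mathrm{Ent}(\sigma\mid\mathcal F)\ge M\ln q-M-O(\varepsilon M\ln N),\tag{19}$$

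where $\mathrm{Ent}$ denotes Shannon entropy.

*Upper bound.* Let $\mathbf 1_j\in\mathbb R^M$ be the indicator of $\{i:\sigma_i=j\}$, so that $s_j=\sum_i(\mathbf 1_j)_i\,x(y_i)$. Given $\mathcal F$ and $\mathbf Z$, both $\mathbf 1_j$ and $\widehat s_j$ are fixed. By Lemma 4.4 (ii), the vector $(x(y_i))_i$ still has covariance $\Sigma-\mathrm{Id}/12$ under this conditioning. Applying Lemma 4.3 to each of the $\beta$ futures gives

$$E\sum_{j=1}^q\mathbf 1_j^\top\Sigma\,\mathbf 1_j\le E\sum_{j=1}^q(\widehat s_j-s_j)^2+\frac M{12}\lesssim M.$$

Let $\mathbf e_1,\dots,\mathbf e_q$ be the standard basis of $\mathbb R^q$. By the factorization of $\Sigma$, the last bound reads

$$E\sum_{i=1}^Mp_i\,\Big\|\mathbf e_{\sigma_i}+\sum_{r>i}U_{ri}\,\mathbf e_{\sigma_r}\Big\|^2\lesssim M.\tag{20}$$

Predict $\sigma_i$ by the index of a basis vector nearest to $-\sum_{r>i}U_{ri}\mathbf e_{\sigma_r}$. This uses only $\mathcal F$ and $\sigma_{i+1},\dots,\sigma_M$. If the prediction is wrong, the squared norm in (20) is at least $1/2$. The expected number of wrong predictions among the indices in $\mathcal R$ is therefore $O(M/\ln\beta)$.

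The set $\mathcal R$ is $\mathcal F$-measurable. Apply the chain rule from $i=M$ down to $i=1$. Use Fano's inequality for $i\in\mathcal R$, and the bound $\ln q$ for the other indices. This yields

$$\mathrm{Ent}(\sigma\mid\mathcal F)\le(M-E|\mathcal R|)\ln q+M\ln2+O\Big(\frac{M\ln q}{\ln\beta}\Big).$$

Combining this with (19) and $\ln q\ge(\kappa/2)\ln N$, we get

$$E|\mathcal R|\lesssim\varepsilon M+\frac M{\ln\beta}\lesssim\varepsilon M.\qquad\square$$
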